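# Posterior Consistency of Lévy Priors for Indirectly Observed Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The points of a Poisson process are often recorded only through a known random mechanism. With a Lévy process prior on the intensity, such a model need be neither conjugate nor dominated. We study its posterior when the true law of a record has finite Kullback–Leibler divergence from its prior guess. The key quantity is the dependence among $k$ records of the same point.

If a Rényi-type measure of this dependence is $o(k^2)$, the posterior of the intensity of the records is consistent, under a support condition and a lower bound on the Lévy density. This holds even when almost every draw from the prior makes the records singular to their true law. The order $o(k^2)$ is sharp. If instead $m$ records of a point have a regular joint density and $m+1$ are singular, we find the limit of the posterior for Lévy densities with power behaviour at zero, and a necessary and sufficient condition for consistency.

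For random projection data, under these conditions, the posterior is inconsistent in every finite dimension $d\ge2$ unless the prior guess is correct. It is consistent in Hilbert space for a Gaussian guess whose variances decay subexponentially.

## 1. Introduction

Lévy processes have served as priors for the intensity of a Poisson process since Lo (1982) and Kim (1999). In many applications the points themselves are not seen. A failure may be logged without its cause. In emission tomography one sees only a line through each point (Shepp and Vardi 1982). In random coefficient regression one sees a single projection of each coefficient vector (Beran and Hall 1992). Lo and Weng (1989) and James (2005) developed the posterior calculus for Lévy priors with latent points.

Two kinds of consistency results are available for such priors. The first rests on an explicit posterior. Kim and Lee (2001) treated right censored data in this way, and Kim (2002) proved consistency for directly observed Poisson processes when the Lévy density is of order $1/v$ at small jump sizes $v$. The second rests on the theorem of Schwartz (1965), which needs prior mass on Kullback–Leibler neighbourhoods of the truth. It covers models in which a kernel density smooths the atoms of the prior (Ghosal et al. 1999, De Blasi et al. 2009, Donnet et al. 2017).

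Exactly recorded projections fit neither pattern. There is no conjugacy, and the Kullback–Leibler divergence is infinite with prior probability one. The closest earlier result is Pruitt's example of an inconsistent Dirichlet posterior for bivariate censored data, as analysed by Ghosh et al. (2006).

This paper takes up the question of Kim (2002) for indirect observation. Theorem 1 is a consistency theorem that needs neither conjugacy nor domination, and Theorem 2 shows that its growth condition cannot be relaxed. Theorem 3 gives the limit of the posterior when an atom can account for only a bounded number of records. The main new step is a lower bound on the marginal likelihood. It groups independent records into clusters, whose size may grow logarithmically, that could each have come from one atom.

Section 2 describes the model. Section 3 states the results and gives examples, and Section 4 contains the proofs.

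## 2. The model and Lévy processes

Let $\mathcal X$ and $\mathcal Y$ be Polish spaces and $Q$ a known Markov kernel from $\mathcal X$ to $\mathcal Y$. Given a finite measure $\Lambda$ on $\mathcal X$, let $N_1,\dots,N_n$ be independent Poisson processes with mean measure $\Lambda$. Each point $x$ is independently replaced by a *record* with law $Q(x,\cdot)$. The data are the pooled records $Y_1,\dots,Y_M$ in random order. They form a Poisson process with mean measure $n\Lambda Q$.

**Remark.** We use the ordinary definition of a Poisson process, as Lo (1982) does. Kim (2002) uses the martingale definition, which differs from it only at atoms of $\Lambda$.

A priori $\Lambda=\sum_i v_i\delta_{x_i}$, where $\{(x_i,v_i)\}$ is a Poisson random measure with Lévy measure $\rho(x,v)\,P_0(dx)\,dv$. The probability measure $P_0$ is the prior guess. Put
$$\tau_{n,j}(x)=\int_0^\infty (nv)^je^{-nv}\rho(x,v)\,dv,\qquad \psi_n=\iint(1-e^{-nv})\rho(x,v)\,dv\,P_0(dx).$$
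Let $\mathsf P$ denote the joint law of all variables under the prior. Atom $i$ emits a Poisson$(nv_i)$ number of records, which we call its cluster. The marking theorem gives the following description.

- The atoms with clusters of size $j=1,2,\dots$ form independent Poisson processes on $\mathcal X$ with mean measures $\tau_{n,j}P_0/j!$.
- Given their locations and clusters, their jumps are independent, with densities $(nv)^je^{-nv}\rho(x,v)/\tau_{n,j}(x)$.
- The remaining atoms are independent of these and have Lévy measure $e^{-nv}\rho(x,v)P_0(dx)\,dv$.

Summing over partitions $\pi$ of $\{1,\dots,M\}$ gives the formula of Lo and Weng (1989) and James (2005):
$$\mathsf P(M\text{ records},\,dy)=\frac{e^{-\psi_n}}{M!}\sum_\pi\prod_{B\in\pi}\int\tau_{n,|B|}(x)\prod_{i\in B}Q(x,dy_i)\,P_0(dx).\tag{1}$$

Write the true intensity as $\Lambda^*=\theta P^*$, with $\theta>0$ and $P^*$ a probability measure. Put $G=P^*Q$ and $G_0=P_0Q$, and let $D$ denote Kullback–Leibler divergence. **Throughout we assume**
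$$D(G\|G_0)<\infty,\tag{2}$$
and write $\varphi=dG/dG_0$. For the priors below, the term of (1) with only singleton blocks dominates $G^M$. Hence the posterior $\Pi(\cdot\mid Y)$ is almost surely unique under the truth.

The law of $k$ records of the same point is
$$\mu_k=\int Q(x,\cdot)^{\otimes k}\,P_0(dx).$$
When $\mu_k\ll G_0^k$, let $p_k$ be a symmetric version of its density. Fix $s\in(0,1]$ and a function $V\ge1$ with $\int V^s\,dG_0<\infty$, and define
$$I_k=\log\int\Big(\frac{p_k(y)}{V(y_1)\cdots V(y_k)}\Big)^s\mu_k(dy).$$
For $V=1$, $I_k/s$ is the Rényi divergence of order $1+s$ of $\mu_k$ from $G_0^k$. The function $V$ allows for tails.

## 3. Main results

We use two conditions on the prior.

**(C1)** $\iint (v\wedge1)\rho\,dv\,dP_0<\infty$, and for some $c>0$ and $\beta\ge0$, $\rho(x,v)\ge cv^\beta$ for all $x$ and all $v\le c$.

**(C2)** For some $a>0$ and $\alpha<1$, $\sup_x|v^{1+\alpha}\rho(x,v)-a|\to0$ as $v\downarrow0$. Also $\sup_x\int_\varepsilon^\infty\rho(x,v)\,dv<\infty$ for all $\varepsilon>0$.

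Condition (C2) implies (C1). The gamma process has $\alpha=0$, which is the small-jump behaviour required by Kim (2002). Stable processes have $0<\alpha<1$.

We also use two conditions on the kernel, each for some choice of $s$ and $V$.

**(Q$_\infty$)** For every $k$, $\mu_k\ll G_0^k$ and $I_k<\infty$. Moreover $I_k^+=o(k^2)$.

**(Q$_m$)** For $k\le m$, $\mu_k\ll G_0^k$ and $I_k<\infty$. Moreover $\mu_{m+1}\perp G_0^{m+1}$.

**Theorem 1.** *Assume (2), (C1), (Q$_\infty$) and*
$$\inf_{P\ll P_0}\|G-PQ\|_{TV}=0.\tag{3}$$
*Then for every bounded measurable $h$ on $\mathcal Y$ and every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,*
$$\Pi\big(|\Lambda Qh-\Lambda^*Qh|>\varepsilon\mid Y\big)\le e^{-cn}.$$

The approximating probability measures $P$ in (3) may be diffuse, although the prior charges only discrete measures. This is what frees the theorem from Schwartz's condition. We do not require $P^*\ll P_0$.

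**Theorem 2.** *For every $\varepsilon>0$ there are a kernel, a gamma process prior and a true intensity with the following properties. Conditions (2) and (3) hold. For all $k$, $\mu_k\ll G_0^k$ and $I_k<\infty$ with $s=1$ and $V=1$, and $\limsup I_k/k^2\le\varepsilon$. Yet the posterior of $\Lambda Qh$ is inconsistent for some bounded $h$.*

Call a probability measure $\gamma$ on $\mathcal X\times\mathcal Y$ *admissible* if its $\mathcal Y$-marginal is $G$ and $D(\gamma\|P_0\otimes Q)<\infty$. An example is $\gamma^1=\varphi(y)\,P_0\otimes Q$. With $\gamma_X$ the $\mathcal X$-marginal, put
$$J_k(\gamma)=D(\gamma_X\|P_0)+k\,D(\gamma\|\gamma_X\otimes Q).$$

**Theorem 3.** *Assume (2), (C2) and (Q$_m$) for some $m\ge1$. Then $J_m$ has a unique admissible minimizer $\gamma^\dagger$. The posterior probability of every weak neighbourhood of*
$$\Lambda^\dagger=(1-\alpha/m)\,\theta\,\gamma^\dagger_X$$
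*tends to one in probability. Moreover, $\Lambda^\dagger=\Lambda^*$ if and only if $\alpha=0$, $P^*\ll P_0$ and*
$$\frac{dP^*}{dP_0}(x)=\varphi(y)\quad\text{for }P_0\otimes Q\text{-almost all }(x,y).\tag{4}$$

Condition (4) says that the record is sufficient for distinguishing $P^*$ from $P_0$. Thus identifiability is far from enough under (Q$_m$): any loss of information about this pair causes inconsistency.

The next result shows both regimes in one model. A point $x$ of $\mathbb R^d$ or $\ell^2$ is recorded as $(U,\langle U,x\rangle)$, where $U$ has independent standard normal coordinates. For $d=2$ this is emission tomography with exactly recorded lines.

**Corollary 1.** *Consider projection records, and assume (2).*

*(a) Let $\mathcal X=\mathbb R^d$ with $2\le d<\infty$. Assume (C2), and let $P_0$ have a density bounded by a multiple of $(1+|x|)^{-d-1}$. Then the posterior of $\Lambda$ is weakly consistent if and only if $\alpha=0$ and $P^*=P_0$.*

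*(b) Let $\mathcal X=\ell^2$. Assume (C1), and let $P_0=\bigotimes_j N(0,\sigma_j^2)$, where $\sigma_1\ge\sigma_2\ge\dots>0$, $\sum\sigma_j^2<\infty$ and $\log\sigma_j=o(j)$. Then the posterior of $\Lambda$ is weakly consistent. Condition (2) holds whenever $E\|X\|^2<\infty$ and $E\|X-X'\|^{-1}<\infty$ for independent $X,X'\sim P^*$.*

In (b), $\Lambda Q$ is singular to $G$ for every discrete $\Lambda$, so Schwartz's condition fails completely. Part (b) includes truths with a bounded, compactly supported density on $\mathbb R^2\subset\ell^2$. For these, the inconsistency in planar tomography disappears if one appends pure noise coordinates to $U$ and places the prior on $\ell^2$.

**Example 1.** Let a point consist of a failure time $t$ and a cause $c$, with $t$ nonatomic under $P_0$. The time is always recorded, and the cause is recorded with probability $p\in(0,1]$. Then (Q$_1$) holds and $\gamma^\dagger=\gamma^1$, which is one EM step from the prior guess. For $\alpha=0$,
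$$\Lambda^\dagger(dt,c)=p\,\Lambda^*(dt,c)+(1-p)\,\Lambda^*(dt)\,P_0(c\mid t).$$
The case $p=1$ is direct observation. There Kim (2002) proves consistency without assuming (2).

**Example 2.** Let each point be a degradation path in $C[0,1]$, read once and without error at a uniform random time $t$. Let $P_0$ be the law of Brownian motion with a standard normal starting value. Take $s=1/2$ and $V=\exp\{x(t)^2/(2+2t)\}$. Then $p_k/\prod V\le2^{k/2}\prod_i\Delta_i^{-1/2}$, where the $\Delta_i$ are the $k-1$ gaps between the times. So $I_k\le\log k!+O(k)$. Under (C1), Theorem 1 applies whenever $D(P^*\|P_0)<\infty$.

The proofs are conditional on $M$. Since a normalized gamma process is a Dirichlet process independent of its total mass, the results also hold for a Dirichlet prior on $P$ and an i.i.d. sample from $PQ$. Apart from Theorem 2, we make no claim about kernels that satisfy neither (Q$_\infty$) nor any (Q$_m$).

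## 4. Proofs

Under the truth, $|M-n\theta|\le n^{2/3}$ with probability tending to one. It therefore suffices to fix an arbitrary sequence $M=M_n$ in this range and to take $Y\sim G^M$. Let $Z$ be the density, with respect to $G^M$, of the absolutely continuous part of the measure (1).

The first lemma is the comparison used by Schwartz (1965) and Barron (1988).

**Lemma 1.** *Suppose $\log Z\ge b_n-o_P(n)$ and $\mathsf P(E_n\cap\{M\text{ records}\})\le e^{b_n-cn}$ for some $c>0$. Then $\Pi(E_n\mid Y)\le e^{-cn/2}$ with probability tending to one.*

*Proof.* We have $\int\Pi(E_n\mid y)Z(y)\,G^M(dy)\le\mathsf P(E_n\cap\{M\text{ records}\})$. Apply Markov's inequality. ∎

In Lemmas 2–4, $L$ is a constant, the integer $k\le L\log M$ may depend on $M$, and
$$r=\lfloor(M-\sqrt M)/k\rfloor .$$
Entropy limits for sums over permutations are known; see Mukherjee (2016). We need a lower bound for sums over matchings that allows growing blocks and irregular weights.

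**Lemma 2.** *Let $k\ge2$. Let $\nu$ be an exchangeable law on $\mathcal Y^k$ with marginals $G$. Suppose its $j$-dimensional marginal has a $G^j$-density $q_j\le2M^{j/10}$ for $2\le j\le k$. Let $u$ be symmetric with $|\log u|\le Ck\log M$ for a constant $C$. Let $e^{F(y)}$ be the average of $\prod_{B\in\pi}u(y_B)$ over all families $\pi$ of $r$ disjoint $k$-subsets of $\{1,\dots,M\}$. Then*
$$F(Y)\ge-r\int\log(q_k/u)\,d\nu-o_P(M).$$

*Proof.* The function $F$ is symmetric, and changing one coordinate changes it by at most $\Delta=2Ck\log M$. By the Efron–Stein inequality its variance is at most $M\Delta^2$. So it suffices to bound its mean.

Let $E_i$ denote expectation when the first $i$ consecutive blocks of $k$ coordinates have law $\nu$ and the other coordinates have law $G$, all independently. We first bound $E_rF$ and then compare it with $E_0F$.

Choose $\pi$ uniformly. Given $\pi$, draw $y$ with $G^M$-density $L_\pi=\prod_{B\in\pi}q_k(y_B)$. Let $\bar L$ be the average of the $L_\pi$. Jensen's inequality for the conditional law of $\pi$ given $y$ yields
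$$F(y)\ge\log\bar L(y)+E\Big[\sum_{B\in\pi}\log\frac{u}{q_k}(y_B)\,\Big|\,y\Big].$$
The mean of $\log\bar L$ is a divergence, so it is nonnegative. By the symmetry of $F$,
$$E_rF\ge-r\int\log(q_k/u)\,d\nu .$$

To compare $E_{i+1}F$ with $E_iF$ for $i<r$, fix the first $ik$ coordinates. There remain $M'=M-ik\ge\sqrt M$ coordinates, in which $F$ is symmetric. We may therefore place the next block at random among them. The resulting law has $G^{M'}$-density
$$S=\binom{M'}{k}^{-1}\sum_{|B|=k}q_k(y_B).$$
If $|B\cap B'|=j$, the mean of $q_k(y_B)q_k(y_{B'})$ under $G^{M'}$ is $\int q_j^2\,dG^j$. This equals $1$ for $j\le1$, because the marginals are exactly $G$. It is at most $2M^{j/10}$ otherwise. Two uniform $k$-subsets overlap in $j$ places with probability at most $(k^2/M')^j$. Hence, for large $M$,
$$\int S\log S\,dG^{M'}\le\int S^2\,dG^{M'}-1\le4\big(k^2M^{1/10}/M'\big)^2 .$$

We use the inequality of Marton (1986). If a law has divergence $D$ from a product law on $M'$ coordinates, then the two means of a function with coordinate differences at most $\Delta$ differ by at most $\Delta\sqrt{M'D/2}$. Thus
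$$|E_{i+1}F-E_iF|\le2\Delta k^2M^{-3/20}.$$
The sum over $i<r$ is $O(M^{17/20}\log^4M)=o(M)$. ∎

Put $d_k(y)=p_k(y)/\prod_i\varphi(y_i)$. This is the $G^k$-density of the absolutely continuous part of $\mu_k$. Let $\Gamma_k=P_0\otimes Q^{\otimes k}$ be the law of a point together with $k$ of its records.

**Lemma 3.** *Let $k\ge2$, $\mu_k\ll G_0^k$ and $\max_{j\le k}I_j^+/j=o(\log M)$. Fix an admissible $\gamma$ and a constant $C\ge2$, and put $u=\min(d_k,M^k)+M^{-Ck}$. Then there is a law $\nu$ as in Lemma 2 with*
$$\int\log(q_k/u)\,d\nu\le J_k(\gamma)+k\cdot o(1).$$

*Proof.* **Truncating the records.** Let $\xi=d\gamma/d(P_0\otimes Q)$, $f=d\gamma_X/dP_0$ and $T=M^{s/100}$. Set $\xi$ to zero wherever $\xi>T$, $V(y)>T$ or $\varphi(y)<1/T$. Then set it to zero for those $x$ at which its remaining $Q(x,\cdot)$-integral is below $1/T$. Call the result $\xi_M$, and put $f_M(x)=\int\xi_M(x,y)Q(x,dy)$. Then $\xi_M\uparrow\xi$ and $f_M\uparrow f$ almost everywhere.

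The mass removed is at most $\gamma(\xi>T)+G(V>T)+2/T$. This is $o(1/\log M)$, because $\log^+\xi$ is $\gamma$-integrable and
$$s\int\log V\,dG\le D(G\|G_0)+\log\int V^s\,dG_0<\infty.$$

**Truncating the blocks.** Let $\Gamma'$ be the measure with $\Gamma_k$-density
$$w=f_M(x)^{1-k}\prod_{i\le k}\xi_M(x,y_i),$$
taken as zero where $f_M=0$. Its $y_1$-marginal is at most $G$, and its $(y_1,\dots,y_j)$-marginal is at most $T^{2j}\mu_j$. Let $H$ be the set on which
$$p_{|B|}(y_B)\le M^{|B|/20}\prod_{i\in B}V(y_i)\quad\text{for all }B\subset\{1,\dots,k\},\ |B|\ge2 .$$
By Markov's inequality, for large $M$,
$$\Gamma'(H^c)\le\sum_{j=2}^kk^jT^{2j}M^{-sj/20}e^{I_j}\le M^{-s/50}.$$

Let $\nu_1$ be $1-M^{-1/10}$ times the $y$-marginal of the restriction of $\Gamma'$ to $H$. Its mass is $1-\eta$, where $M^{-1/10}\le\eta=o(1/\log M)$. Its $j$-dimensional marginal has $G^j$-density at most $(T^4M^{1/20})^j\le M^{j/10}$. Also $d_k\le M^k$ holds $\nu_1$-almost everywhere, so $u\ge d_k$ there.

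**Restoring the marginals.** The one-dimensional marginal of $\nu_1$ is $G-\eta G'$, where $G'$ is a probability measure with $dG'/dG\le1/\eta\le M^{1/10}$. Hence $\nu=\nu_1+\eta\,(G')^k$ satisfies the hypotheses of Lemma 2.

The quantity to be bounded is the divergence of $\nu$ from the measure $uG^k$, which is convex in $\nu$. The component $(G')^k$ contributes at most $\eta(C+1)k\log M=k\cdot o(1)$. By $u\ge d_k$ and data processing, the divergence of $\nu_1/(1-\eta)$ is at most
$$D\big(\Gamma'(\cdot\mid H)\,\|\,\Gamma_k\big)=\frac1{\Gamma'(H)}\int_Hw\log w\,d\Gamma_k-\log\Gamma'(H).$$
Jensen's inequality gives $\int_{H^c}w\log w\,d\Gamma_k\ge\Gamma'(H^c)\log\Gamma'(H^c)=-o(1)$. Finally, by dominated convergence and the chain rule,
$$\int w\log w\,d\Gamma_k=k\int\xi_M\log\xi_M\,d(P_0\otimes Q)-(k-1)\int f_M\log f_M\,dP_0=J_k(\gamma)+k\cdot o(1).$$
Since $\Gamma'(H)\to1$ and $J_k(\gamma)=O(k)$, the result follows. ∎

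**Lemma 4.** *Assume (C1), and fix an admissible $\gamma$. Let $k=1$, or let $k$ be as in Lemma 3. Put $\lambda=\inf_x\tau_{n,k}(x)/k!$ and $b=\beta+2$. Then $M^{-b}\le\lambda\le M$ for large $n$, and*
$$\log Z\ge\log(\lambda^r/r!)-rJ_k(\gamma)-o_P(n).$$

*Proof.* By (C1) and dominated convergence, $\psi_n=o(n)$. Also $\lambda\le\psi_n$. Uniformly in $x$ and $j\le L\log M$, for large $n$,
$$\tau_{n,j}(x)\ge cn^{-\beta-1}\int_0^{cn}t^{j+\beta}e^{-t}\,dt\ge j!\,M^{-b}.$$

If $k=1$, formula (1) gives $Z\ge e^{-\psi_n}(\lambda^M/M!)\prod_i\varphi(Y_i)^{-1}$. The claim follows from the law of large numbers, since $D(G\|G_0)\le J_1(\gamma)$ and $M-r=O(\sqrt M)$.

Let $k\ge2$. Put $R=M-rk=O(\sqrt M)$ and $\Xi=\prod_i\min\{1,M/\varphi(Y_i)\}$. By (2), $\log\Xi=-o_P(n)$.

Consider a partition consisting of a family $\pi'$ of $r-j$ blocks of size $k$, together with $R+kj$ singletons. Since $k!\lambda\le M^k$, it contributes to $Z$ at least
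$$\frac{e^{-\psi_n}\,\Xi\,M^{-(b+1)R}(k!\lambda)^r}{M!}\;M^{-(b+2)kj}\prod_{B\in\pi'}d_k(Y_B).$$
Take $C=b+3$ in Lemma 3. Each $\pi'$ extends in at most $M^{kj}$ ways to a family $\pi$ of $r$ blocks. Expanding the product therefore gives
$$\sum_\pi\prod_{B\in\pi}u(Y_B)\le\sum_{j=0}^r\ \sum_{|\pi'|=r-j}M^{-(b+2)kj}\prod_{B\in\pi'}d_k(Y_B).$$
There are $M!/(r!\,k!^r\,R!)$ families $\pi$, and $R!\le M^R$. Hence
$$Z\ge e^{-\psi_n}\,\Xi\,M^{-(b+2)R}\,\frac{\lambda^r}{r!}\,e^{F(Y)} .$$
Apply Lemmas 2 and 3. ∎

**Proof of Theorem 1.** We first show that for each $\delta>0$ there is an admissible $\gamma$ with $D(\gamma\|\gamma_X\otimes Q)<\delta$.

By (3) and truncation, there are $P_i$ with bounded $P_0$-densities such that $d(P_iQ)/dG_0\to\varphi$ almost everywhere. Put $P_i'=(1-t)P_i+tP_0$, with $0<t<1$. The integrands defining $D(G\|P_i'Q)$ are at most $\varphi\log^+(\varphi/t)$, which is $G_0$-integrable. By Fatou's lemma,
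$$\limsup_iD(G\|P_i'Q)\le-\log(1-t).$$
So some $P$ with bounded $P_0$-density has $D(G\|PQ)<\delta$. The measure $\gamma=\frac{dG}{d(PQ)}(y)\,P\otimes Q$ is admissible, and
$$D(\gamma\|\gamma_X\otimes Q)\le D(\gamma\|P\otimes Q)=D(G\|PQ)<\delta .$$

Take $k=\lfloor L\log M\rfloor$. By (Q$_\infty$), $\max_{j\le k}I_j^+/j=o(k)=o(\log M)$. Lemma 4 gives
$$\log Z\ge-(b+1)M/L-\delta M-o_P(n).$$
Since $L$ and $\delta$ are arbitrary, $\log Z\ge-o_P(n)$.

It suffices to treat $0\le h\le1$. Put $S_n=n^{-1}\sum_ih(Y_i)$ and $A_n=\{|S_n-\Lambda^*Qh|\le\varepsilon/2\}$. Then $G^M(A_n)\to1$. In the Poisson model with intensity $\Lambda$,
$$Ee^{tnS_n}\le\exp\{n(e^t-1)\Lambda Qh\}\quad\text{for all real }t.$$
Chernoff's bound with a small fixed $|t|$ shows that $A_n$ has probability at most $e^{-c'n}$, uniformly over $\Lambda$ with $|\Lambda Qh-\Lambda^*Qh|>\varepsilon$. Integrate over the prior and apply Lemma 1 with $b_n=0$. ∎

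**Proof of Theorem 2.** Fix an integer $l\ge1/\varepsilon$ and a number $\kappa>0$ with $\kappa^2<1/(64l)$. Let $j$ run over the positive multiples of $l$. Put $\Omega=\prod_j\mathbb F_2^{\,j}$ and $\mathcal X=\Omega\cup\{\circ\}$. Let $P^*$ be uniform on $\Omega$, let $P_0=(P^*+\delta_\circ)/2$, and let $\rho=e^{-v}/v$.

A record is $(\zeta,(t_j,b_j)_j)$, where the $t_j$ are independent uniform nonzero vectors in $\mathbb F_2^{\,j}$.

- For $x=(\omega_j)\in\Omega$, $b_j=\langle t_j,\omega_j\rangle$, and $\zeta$ is an independent Bernoulli$(\frac12+\kappa)$ variable.
- For $x=\circ$, $\zeta$ and all the $b_j$ are independent fair bits.

Under both $G$ and $G_0$, the $b_j$ are fair bits independent of everything else. Conditions (2) and (3) hold because $P^*\le2P_0$.

For $k$ records, let $r_j$ be the rank of their vectors $t_j$. Then $2^{k-r_j}$ counts the linear relations among these vectors, so its mean is at most $1+2^{k+1-j}$. In particular $r_j=k$ for all but finitely many $j$, almost surely. It follows that $\mu_k\ll G_0^k$, with $p_k\le4^k\prod_j2^{k-r_j}$. Hence
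$$I_k\le k\log4+\sum_j\log(1+2^{k+1-j})\le k\log4+(k+1)^2/l+1 .$$

Here $\psi_n=\log(1+n)$ and $\tau_{n,M}=(M-1)!\,(n/(n+1))^M$. Keep in (1) only a single cluster located at $\circ$. The divergence of Bernoulli$(\frac12+\kappa)$ from a fair bit is at most $4\kappa^2$, so
$$\log Z\ge-4\kappa^2M-o_P(n).$$

Put $K=\lceil8l\log M\rceil$. Let $A_n$ be the event that no $K$ records satisfy the equations $b_j=\langle t_j,\omega_j\rangle$ for a common $\omega$. Under $G^M$, the equations of $K$ given records at a level $j\le K/2$ are solvable with probability at most $2^{-K/2}$. There are at least $4\log M-1$ such levels, and they are independent. Thus
$$G^M(A_n^c)\le M^K2^{-K(4\log M-1)/2}\to0 .$$

On $A_n$, if at least $M/2$ records come from $\Omega$, there are at least $M/(2K)$ nonempty clusters. The number of such clusters is Poisson$(\psi_n)$ under $\mathsf P$. So this event has $\mathsf P$-probability at most $\exp\{-M/(16l)+o(n)\}$. Since $4\kappa^2<1/(16l)$, Lemma 1 shows that the number $M_\Omega$ of records from $\Omega$ is below $M/2$ with posterior probability tending to one.

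Given the latent points, $\Lambda(\Omega)$ is gamma with shape $M_\Omega+\frac12$ and rate $n+1$. So the posterior concentrates on $\Lambda(\Omega)\le2\theta/3$, whereas $\Lambda^*(\Omega)=\theta$. Finally, $\Lambda(\Omega)=\Lambda Qh$ for $h=(\zeta-\frac12)/\kappa$. ∎

**Proof of Theorem 3.** **The minimizer.** For a law $\Gamma$ on $\mathcal X\times\mathcal Y^m$, let $\bar\Gamma$ be the average of its $y_i$-marginals, and let $\gamma$ be the average of its $(x,y_i)$-marginals. The chain rule, superadditivity and convexity give $D(\Gamma\|\Gamma_m)\ge J_m(\gamma)$. Equality holds when the $y_i$ are conditionally i.i.d. given $x$.

The set $\{\bar\Gamma=G\}$ is convex and weakly closed. It contains a law of finite divergence, namely the conditionally i.i.d. extension of $\gamma^1$. The divergence is strictly convex and has compact level sets. So it has a unique minimizer $\Gamma^\dagger$ on this set. This law is the conditionally i.i.d. extension of the unique minimizer $\gamma^\dagger$ of $J_m$. Put $J^\dagger=J_m(\gamma^\dagger)$.

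**The cluster sizes.** By (C2), for each fixed $j\ge1$ and uniformly in $x$,
$$\tau_{n,j}(x)=a\,n^\alpha(1+o(1))\int_0^\infty t^{j-\alpha-1}e^{-t}\,dt .\tag{5}$$
Apply Lemma 4 with $k=m$, and put $z_n=\lambda^r/r!$. Then
$$\log Z\ge\log z_n-rJ^\dagger-o_P(n),\qquad\log z_n=-(1-\alpha)(M/m)\log n+O(n).\tag{6}$$

Choose a $G_0^{m+1}$-null set that carries $\mu_{m+1}$. Let $A_n$ be the event that no $m+1$ of the records form a tuple in this set, and that their empirical law is within $\delta$ of $G$ in the bounded Lipschitz metric. Then $G^M(A_n)\to1$. On $A_n$, $\mathsf P$-almost surely, no cluster has size above $m$.

Let $K_j$ be the number of clusters of size $j$. Under $\mathsf P$ these are independent Poisson variables. For $j\le m$ their means satisfy $\lambda_j\asymp n^\alpha$, and $\lambda_m/\lambda\to1$. Put $K=\sum_{j\le m}K_j$ and $K'=K-K_m$. On $A_n$ we have $mK\ge M+K'$.

The Poisson tail bound shows that the part of $A_n$ with $K'>n/\sqrt{\log n}$ has $\mathsf P$-probability at most
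$$z_n\exp\{-(1-\alpha)\,n\sqrt{\log n}/m+O(n)\}.$$
By (6) and Lemma 1, its posterior probability tends to zero.

Otherwise $K'=o(n)$, $K_m=r+o(n)$ and $K\ge r$. There are polynomially many such values of $(K_1,\dots,K_m)$, and each has $\mathsf P$-probability at most
$$\prod_{j\le m}\frac{\lambda_j^{K_j}}{K_j!}\le e^{o(n)}\frac{\lambda_m^K}{K!}\le e^{o(n)}z_n .\tag{7}$$

**The cluster locations.** Given the counts, the clusters of size $m$, with their locations, are i.i.d. By (5) their law is at most $(1+o(1))\Gamma_m$. Let $\hat\Gamma$ be their empirical law, and let $O$ be an open neighbourhood of $\Gamma^\dagger$.

On $A_n$, for the counts in (7) and large $n$, $\hat\Gamma\notin O$ implies that $\hat\Gamma$ lies in the closed set
$$\mathcal C_\delta=\{\Gamma\notin O:\ \bar\Gamma\text{ is within }2\delta\text{ of }G\}.$$
By uniqueness of $\Gamma^\dagger$ and compactness of level sets, we can choose $\delta,c>0$ so that $D(\cdot\|\Gamma_m)\ge J^\dagger+c$ on $\mathcal C_\delta$. Sanov's theorem bounds the conditional probability that $\hat\Gamma\in\mathcal C_\delta$ by $\exp\{-r(J^\dagger+c)+o(n)\}$. By (6), (7) and Lemma 1, the posterior of $\hat\Gamma$ concentrates at $\Gamma^\dagger$.

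**The jumps.** As in Kim (2002), two moments now suffice. Given the clusters, the jump belonging to a cluster of size $j\le m$ has mean
$$\frac{\tau_{n,j+1}(x)}{n\,\tau_{n,j}(x)}=\frac{j-\alpha+o(1)}{n}$$
and second moment $O(n^{-2})$, by (5). These jumps are independent. The atoms without records have expected total mass $n^{-1}\int\tau_{n,1}\,dP_0\to0$. So for bounded continuous $h$, in posterior probability,
$$\int h\,d\Lambda=(m-\alpha)\frac{K_m}{n}\int h(x)\,d\hat\Gamma+o(1)\longrightarrow\int h\,d\Lambda^\dagger .$$

**The criterion.** Put $\gamma^*=P^*\otimes Q$. Every admissible $\gamma$ satisfies
$$J_m(\gamma)\ge D(\gamma\|P_0\otimes Q)\ge D(G\|G_0).$$
Under (4), $\gamma^*$ attains this bound. So (4) and $\alpha=0$ give $\Lambda^\dagger=\Lambda^*$.

Conversely, let $\Lambda^\dagger=\Lambda^*$. Comparing total masses gives $\alpha=0$ and $\gamma^\dagger_X=P^*$. Then $J_m(\gamma^*)=D(P^*\|P_0)\le J^\dagger$, so $\gamma^\dagger=\gamma^*$. Put $f=dP^*/dP_0$.

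For bounded $g$ with $E_{\gamma^*}[g\mid y]=0$, the measure $(1+tg)\gamma^*$ is admissible for small $|t|$, and
$$J_m\big((1+tg)\gamma^*\big)=J^\dagger+t\int g\log f\,d\gamma^*+O(t^2).$$
The integral must therefore vanish for all such $g$. This means that $f(x)$ is a function of $y$, $\gamma^*$-almost surely.

A minimizer of divergence over a convex set dominates every member of finite divergence (Csiszár 1975, Theorem 2.2). Applied to $\Gamma^\dagger$, this gives $\gamma^1\ll\gamma^*$. Hence $f(x)$ is a function of $y$ almost everywhere under $P_0\otimes Q$ on $\{\varphi(y)>0\}$. Since $\varphi(y)=E_{P_0\otimes Q}[f\mid y]$, that function is $\varphi$, and $f(x)=0$ almost everywhere on $\{\varphi(y)=0\}$. This is (4). ∎

**Proof of Corollary 1.** Take $s=1/4$. In case (a) put $\sigma_j=1$ for $j\le d$ and consider $k\le d$. For $k$ records with directions $U_1,\dots,U_k$, let $A_i=(\sigma_jU_{ij})_j$. Let $\Sigma$ be the Gram matrix of the unit vectors $A_i/\|A_i\|$, and put $z_i=\langle U_i,x\rangle/\|A_i\|$.

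We have $(\det\Sigma)^{-1/2}=\prod_i\|A_i\|/\delta_i$, where $\delta_i$ is the distance of $A_i$ from the span of its predecessors. Looking at the first $i$ coordinates only gives $\delta_i\ge\sigma_i|W_i|$, where $W_i$ is standard normal given $U_1,\dots,U_{i-1}$. Successive conditioning and the Cauchy–Schwarz inequality yield
$$\log E(\det\Sigma)^{-s/2}\le O(k)+s\sum_{i\le k}\log(1/\sigma_i).\tag{8}$$

(a) Given the directions, $(z_1,\dots,z_k)$ has a density bounded by a multiple of $(\det\Sigma)^{-1/2}$. The density $g_0(z\mid U)$ of one coordinate is at most a multiple of $(1+|z|)^{-2}$. So $V=\max(1,1/g_0)$ is allowed, and (8) gives $I_k<\infty$ for $k\le d$. Any $d+1$ projections of one point satisfy a linear relation, so $\mu_{d+1}\perp G_0^{d+1}$. Thus (Q$_d$) holds.

By Theorem 3, it remains to show that (4) forces $f=dP^*/dP_0$ to be constant. Let $h_1$ and $h_2$ be the density of $P_0$ restricted to $\{f>t\}$ and to $\{f\le t\}$. Under (4), the product of their Radon transforms vanishes almost everywhere. The integral of this product over all hyperplanes is a positive multiple of
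$$\iint h_1(x)h_2(x')\,|x-x'|^{-1}\,dx\,dx'$$
(Natterer 1986, Theorem II.1.5). So for every $t$, one of $h_1,h_2$ vanishes almost everywhere, and $f$ is constant.

(b) Given the directions, $(z_i)\sim N(0,\Sigma)$ under $\mu_k$. With $V=e^{z^2/2}$ we get $p_k/\prod V\le(\det\Sigma)^{-1/2}$. By (8), (Q$_\infty$) holds.

To check (3), take independent $X\sim P^*$ and $W\sim P_0$. Let $P_{\delta,l}$ be the law of the vector with coordinates $X_j+\delta W_j$ for $j\le l$ and $W_j$ for $j>l$. Then $P_{\delta,l}\ll P_0$.

Given $U$ and $X$, the projection of this vector is normal. As $l\to\infty$ its mean tends to $\langle U,X\rangle$ and its variance to $\delta^2\|A\|^2$, where $A=(\sigma_jU_j)_j$. By (2), $\langle U,X\rangle$ has a conditional density $g_U$ given $U$. The convolution of $g_U$ with $N(0,\delta^2\|A\|^2)$ tends to $g_U$ in $L^1$ as $\delta\to0$. Letting $l\to\infty$ and then $\delta\to0$ proves (3), by dominated convergence.

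Now apply Theorem 1 to $h(U,y)=\cos\{t(y-\langle U,x_0\rangle)\}$, where $t^2$ is rational and $x_0$ is rational and finitely supported. For this function,
$$\Lambda Qh=\int e^{-t^2\|x-x_0\|^2/2}\,\Lambda(dx).$$
These countably many integrands span an algebra that contains the constants and strongly separates points. Such an algebra determines weak convergence (Ethier and Kurtz 1986, Theorem 3.4.5). Hence every weak neighbourhood of $\Lambda^*$ contains one defined by finitely many of these integrals, and consistency follows.

For the last assertion, Plancherel's theorem gives, as in Kaufman (1968),
$$E\int g_U^2=\frac1{2\pi}\,E\int e^{-t^2\|X-X'\|^2/2}\,dt=\frac{E\|X-X'\|^{-1}}{\sqrt{2\pi}}.$$
Finiteness of the right side implies that $g_U$ exists and that $\log^+g_U$ is $G$-integrable. Minus the logarithm of the conditional density under $G_0$ is $\log(\sqrt{2\pi}\|A\|)+y^2/(2\|A\|^2)$. Its positive part is $G$-integrable, because
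$$E\frac{\langle U,X\rangle^2}{\|A\|^2}\le\sqrt3\,E\|X\|^2\,\big(E\|A\|^{-4}\big)^{1/2}<\infty .$$
This proves (2). ∎
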